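# Distributed PROMPT-LTL Synthesis with Prescribed Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assume-guarantee synthesis for PROMPT-LTL, the bound $l$ on the guarantee may depend on the bound $k$ on the assumption, for example on the delay of a scheduler. We ask what this dependence looks like. For every finite-state system that satisfies its specification, the least sufficient $l$ is $\gamma k+O(1)$ for a real number $\gamma$, which we call the gain.

For rational $r$, the existence of a finite-state implementation with gain at most $r$ is decidable for synchronous architectures without information forks and for asynchronous architectures with one process. For every irrational algebraic $r>0$ it is undecidable. If the assumption is bounded fairness, the finite gains of one-process systems are exactly the nonnegative rationals, and they are computable. With two processes, every nonnegative real algebraic number occurs.

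## 1 Introduction

Linear Temporal Logic (LTL) can demand that every request is answered, but not that the waiting times have some common bound. Parametric LTL [2] and its fragment PROMPT-LTL [11] add this ability. The latter has one new operator, the prompt eventually $\mathbf F_{\mathbf P}$, whose scope is limited by a bound that is not written in the formula.

Distributed synthesis constructs several partially informed processes from one specification. It is undecidable in general [14], but decidable for synchronous architectures without information forks [6] and for asynchronous architectures with one process [16]. Jacobs, Tentrup, and Zimmermann [9] brought PROMPT-LTL to this setting. Since an asynchronous process cannot meet deadlines unless its scheduler does, they considered assume-guarantee specifications $\langle\varphi,\psi\rangle$. These require, for every $k$, some $l$ such that all traces satisfying $\varphi$ with bound $k$ satisfy $\psi$ with bound $l$.

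This definition does not constrain how $l$ depends on $k$. The example in [9] comes with $l=2k$, but a system that needs $l=1000k$ is equally correct. Which dependencies are possible, and can a designer prescribe one?

**Our Contributions.** All our results concern finite-state implementations. We first show that the least sufficient $l$ is $\gamma k+O(1)$. Thus one number, the *gain* $\gamma$, describes how a system amplifies delays.

For rational $r$, we then show that "the gain is at most $r$" is expressible in the $\mu$-calculus over finite systems. Hence a requirement such as $l=2k+O(1)$ can be synthesized in both decidable classes of architectures above.

Finally, we study the assumption that the scheduler is bounded fair. With one process, a finite gain is always rational and computable. With two processes, every nonnegative real algebraic number is a gain, and comparison with any fixed positive irrational algebraic number is undecidable. These lower bounds use guarantees with auxiliary environment signals, whose number depends on the instance. It follows that, among nonnegative algebraic thresholds, synthesis with prescribed gain for fork-free architectures is decidable exactly for the rational ones.

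**Related Work.** Kupferman, Piterman, and Vardi [11] solved assume-guarantee model checking by pumping in colored Büchi graphs. Fijalkow et al. [5] solved assume-guarantee synthesis for one fully informed process, and Jacobs, Sakr, and Zimmermann [8] treated parameterized systems. These works concern the existence of $l$ and do not determine its optimal growth. Optimal bounds in games have been studied without an assumption bound [17, 19]. Exact relations between lower and upper time bounds lead to undecidability in parametric LTL and in parametric timed automata [2, 4], which is why we allow an additive constant.

The closest techniques come from timed automata. The accumulation of slack along cycles goes back to Puri [15], and we use a theorem on robust model checking [3]. Lemma 4 is a language version of the emptiness test for sampled semantics by Krčál and Pelánek [10], and it stores fractional parts in extra clocks as in [7]. Miller [12] proved undecidability for timed automata with irrational constants. His automata are given such a constant and test it exactly, whereas our specifications have to produce it from monotone constraints. For this we use matrix pairs as in von Neumann's growth model [13].

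## 2 Prompt LTL and Gains

PROMPT-LTL extends LTL in negation normal form by $\mathbf F_{\mathbf P}$. With respect to a bound $k$, the formula $\mathbf F_{\mathbf P}\theta$ holds at position $i$ if $\theta$ holds at some position in $[i,i+k]$. We write $(w,k)\models\varphi$ for satisfaction at position $0$. Satisfaction is preserved when $k$ increases.

**Distributed Systems.** We use the model of [9]. An architecture consists of an unrestricted environment and system processes, each with its inputs and outputs. An implementation assigns a finite Moore machine to every system process. The product of these machines is a finite transition system $\mathcal S$.

In an asynchronous architecture, the environment also controls a proposition $\mathit{sched}_i$ for each process $i$, and a process keeps its state while it is not scheduled. Bounded fairness for $n$ processes is
$$\mathit{fair}_n=\bigwedge_{i=1}^n\mathbf G\,\mathbf F_{\mathbf P}\,\mathit{sched}_i .$$

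Given $\mathcal S$ and $\langle\varphi,\psi\rangle$, let $\mathrm{opt}(k)$ be the least $l$ such that $(w,k)\models\varphi$ implies $(w,l)\models\psi$ for all traces $w$ of $\mathcal S$, or $\infty$ if there is none. So $\mathcal S$ satisfies $\langle\varphi,\psi\rangle$ if all these values are finite. The *gain* is
$$\gamma=\limsup_{k\to\infty}\ \mathrm{opt}(k)/k\ \in[0,\infty].$$

**Example 1.** In [9], two processes have to make their outputs promptly true and promptly false, again and again, under the assumption $\mathit{fair}_2$. If each process flips its output whenever it is scheduled, then $\mathrm{opt}(k)=k+1$, and the gain is $1$.

**Colored Büchi Graphs.** The alternating color technique of [11] loses a factor of two, which would distort the gain. We avoid this by using one color per operator.

A *colored graph* is a finite Büchi graph whose vertices carry sets of colors. Each color is either *short* or *long*. A *$c$-block* of a path is a maximal nonempty interval of positions carrying $c$. The block is called short or long according to $c$.

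A *timing* of an infinite path is an unbounded sequence of reals $0=t_0\le t_1\le\cdots$. Position $i$ has duration $t_{i+1}-t_i$, and a block has the total duration of its positions. The *mesh* is the supremum of the durations of the positions. In a *$(\kappa,\lambda)$-timing*, all short blocks have duration at most $\kappa$ and all long blocks have duration at least $\lambda$. The *unit timing* is $t_i=i$.

**Lemma 1.** *From $\langle\varphi,\psi\rangle$ one can construct a Büchi automaton $\mathcal N$ with colored states, with one short color for each occurrence of $\mathbf F_{\mathbf P}$ in $\varphi$, such that the following holds for every $\mathcal S$ and all integers $k\ge0$, $l\ge1$. We have $\mathrm{opt}(k)\ge l$ if, and only if, the unit timing is a $(k,l)$-timing of some accepting path of the product $G$ of $\mathcal S$ and $\mathcal N$.*

*Proof.* For each occurrence of a subformula $\mathbf F_{\mathbf P}\theta$, take a fresh proposition $a$ and a fresh color $c$. A star denotes the result of replacing prompt subformulas by their propositions. The automaton guesses the fresh propositions and the colors. It checks $\varphi^*\wedge\neg\psi^*$ and the following $\omega$-regular conditions.

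- For an occurrence in $\varphi$, the color $c$ is short, and $\mathbf G(a\to c\,\mathbf U\,\theta^*)$ holds.
- For an occurrence in $\psi$, the color $c$ is long. If $a$ fails at $i$ and $\theta^*$ holds at $j\ge i$, then $[i,j)$ contains a whole $c$-block.

Suppose the unit timing is a $(k,l)$-timing of an accepting path. By structural induction, $a$ implies $\mathbf F_{\mathbf P}\theta$ with bound $k$ in the first case, and $\mathbf F_{\mathbf P}\theta$ with bound $l-1$ implies $a$ in the second. So the trace satisfies $\varphi$ with bound $k$ and violates $\psi$ with bound $l-1$.

Conversely, given such a trace, let each $a$ have the truth value of its subformula. Put a short color where $\mathbf F_{\mathbf P}\theta$ holds and $\theta$ fails. Put a long color on the last $l$ positions of every finite maximal $\theta$-free interval of length at least $l$. All conditions are met. ∎

From now on, $G$ denotes this product.

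## 3 Linear Growth of the Optimal Bound

We show that a counterexample at one time scale yields counterexamples at all others, with an error that does not accumulate.

**Lemma 2.** *There is an integer $c_0$, computable from $G$, with the following property. If an accepting path has a $(\kappa,\lambda)$-timing of mesh at most $\delta$, where $\delta\ge1$, then the unit timing is a $(\kappa+c_0\delta,\lambda-c_0\delta)$-timing of some accepting path.*

*Proof.* The *type* of a nonempty finite path records its first and last vertex and whether it visits an accepting vertex. For each color, it also records whether the color is carried throughout, and whether it has an *inner* block, i.e., one that touches neither end. Let $n$ be the number of types, and put $c_0=7n$.

The type of an extended path is determined by the old type and the new vertex. In a path with more than $n$ positions, we can therefore delete or repeat some factor of length at most $n$ without changing the type. Hence, for every real $x\ge n$, this type is also the type of a path with length in $(x-n,x]$.

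Put $M=2n\delta$. Cut the given path into slices, where slice $i$ consists of the positions $j$ with $t_j\in[iM,(i+1)M)$. Each slice has at least $2n$ positions. Replace the slices, from left to right, by paths of the same type, so that the total length after slice $i$ lies in $((i+1)M-n,(i+1)M]$. The new path is accepting.

An inner block of a new slice has length at most $M+n\le c_0\delta$. If it is long, the old slice also has an inner long block. Then $\lambda\le M$, and there is nothing to prove for long blocks.

Every other new block corresponds to an old block that begins in the same slice and ends in the same slice, or both blocks are infinite. The length of the former and the duration of the latter differ by at most $2(M+n)+\delta\le c_0\delta$. ∎

Suppose an accepting path has a $(\kappa,\lambda)$-timing of mesh at most $\delta$, for any $\delta>0$. For $k\ge\kappa/\delta+c_0$, multiply all times by $k/(\kappa+c_0\delta)\ge1/\delta$ and apply Lemmas 2 and 1. This gives
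$$\mathrm{opt}(k)\ge k\,\frac{\lambda-c_0\delta}{\kappa+c_0\delta},\qquad\text{and hence}\qquad \gamma\ge\frac{\lambda-c_0\delta}{\kappa+c_0\delta}.\tag{1}$$
In the other direction, Lemma 1 and the definition of $\gamma$ give, after scaling:
$$\text{for }0<\lambda<\gamma\text{, there are accepting paths with }(1,\lambda)\text{-timings of arbitrarily small mesh.}\tag{2}$$

**Theorem 1.** *A finite system satisfies $\langle\varphi,\psi\rangle$ if, and only if, its gain $\gamma$ is finite. In this case, $|\mathrm{opt}(k)-\gamma k|\le c_0(\gamma+1)$ for all $k$.*

*Proof.* Applied to unit timings, (1) yields $\mathrm{opt}(k)\le\gamma(k+c_0)+c_0$.

Now let $k>c_0$ and $0<\lambda<\gamma$. By (2), we may apply (1) with $\kappa=1$ and $\delta=1/(k-c_0)$. We obtain $\mathrm{opt}(k)\ge\lambda(k-c_0)-c_0$. Letting $\lambda$ tend to $\gamma$ gives the lower bound, and shows $\mathrm{opt}(k)=\infty$ if $\gamma=\infty$. For $k\le c_0$ or $\gamma=0$ the lower bound is trivial. ∎

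**Idle Vertices.** At a large scale, time passes only on cycles. To make this explicit, we extend $G$ to a colored graph $G^\circ$. Suppose a closed walk through $v$ has the same long colors at all its vertices, and let $D$ be the set of colors carried throughout the walk. Then we add a non-accepting *idle* vertex $(v,D)$ with color set $D$ and edges $v\to(v,D)\to v$. A timing is *lazy* if only idle positions have positive duration.

**Lemma 3.** *Let $\lambda>0$. If some accepting path of $G^\circ$ has a lazy $(1,\lambda)$-timing, then $\lambda\le\gamma$. If $\lambda<\gamma$, such a path exists.*

*Proof.* Fix a closed walk for each idle vertex, and let $m$ bound the lengths of these walks. Replace each idle position by many repetitions of its walk, and spread its duration over them so that the mesh is at most $\delta$. Long blocks keep their durations. Short blocks grow by at most $m\delta$ at each end, and new short blocks have duration at most $m\delta$. Now let $\delta\to0$ in (1).

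Conversely, let $\lambda<\lambda'<\gamma$. For arbitrarily large $k$, the unit timing is a $(k,\lambda'k)$-timing of an accepting path of $G$. Cut it into slices of length $M=(2d+1)(|G|+1)$, where $d$ is the number of long colors and $|G|$ the number of vertices. If $\lambda'k\ge M$, each long color changes at most twice per slice. So each slice contains a closed walk with constant long colors.

Insert one visit to the corresponding idle vertex into each slice, and give it duration $M$. Give all other positions duration zero. This is a lazy $(k+2M,\lambda'k-2M)$-timing. For large $k$, scaling it proves the claim. ∎

## 4 Distributed Synthesis with Rational Gain

We want to express $\gamma>r$ by a tree automaton. There are two obstacles. The condition asks for a margin $\lambda-r>0$ that is uniform along an infinite path, and idle vertices refer to cycles, which are invisible in the computation tree.

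We first deal with the margin. A path of $G^\circ$ is labeled by a word whose letters consist of a color set and a flag for idleness. Blocks and lazy timings depend only on this word.

**Lemma 4.** *For every rational $r\ge0$ one can construct an $\omega$-regular language $L_r$ such that*

1. *every word that has a lazy $(1,\lambda)$-timing for some $\lambda>r$ belongs to $L_r$, and*
2. *every ultimately periodic word in $L_r$ has such a timing.*

*Proof.* Let $r=p/q$, and let $d$ be the total number of colors. Call a lazy timing *strict* if short blocks have duration less than $q$ and long blocks have duration greater than $p$. Given $\Theta\subseteq[0,1)$, a position $i$ is *anchored* if $t_i$ and the starting times of all blocks containing $i$ lie in $\Theta+\mathbb Z$. Let $L_r$ consist of the words that have a strict timing with infinitely many anchored positions, for some $\Theta$ with at most $d+1$ elements.

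This is the untimed language of a timed Büchi automaton. The automaton has one clock per color and one clock to check laziness. Each of $d+1$ further clocks is reset by silent transitions, first at a guessed time in $[0,1)$ and then after every time unit. These clocks identify the times in $\Theta+\mathbb Z$, and one bit per color remembers whether its current block began at such a time. By the region construction [1], the untimed language of the time-divergent accepting runs is effectively $\omega$-regular.

For (1), multiply the timing by a factor $f<q$ with $f\lambda>p$. Then round all times down to multiples of $1/m$. For large $m$ the result is strict. It uses finitely many fractional parts, so some $\Theta$ anchors infinitely many positions.

For (2), the *age* at position $i$ of a block containing $i$ is $t_i$ minus its starting time, truncated at $p+q$. At anchored positions, only finitely many vectors of ages occur. Choose anchored positions $i<j$ in the periodic part such that the age vectors agree, $t_i<t_j$, and the period divides $j-i$. Repeat the durations of $[i,j)$ forever.

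The ages then become periodic. So the truncated block durations take finitely many values, each of which occurs in the original timing. Hence all long blocks have duration at least $p+\eta$ for some $\eta>0$, and all short ones less than $q$. Divide all times by $q$. ∎

To remove the reference to cycles, we let an opponent decide when time may pass.

**Theorem 2.** *Given $\langle\varphi,\psi\rangle$ and a rational $r\ge0$, one can construct a $\mu$-calculus formula that holds on the computation tree of a finite system if, and only if, the gain of that system is at most $r$.*

*Proof.* Consider the following game on $G$. Prover builds a path from an initial vertex, and its letters are recorded as non-idle. When no request is pending, she may *request a pause* with a color set $D$. While the request is pending, she may only move to vertices that carry all colors in $D$ and no long color outside $D$. She loses if she cannot move.

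After each move made under a pending request, Refuter may *grant* the request. Then the idle letter $D$ is recorded, followed by a second copy of the letter of the current vertex. The winner of an infinite play is determined as follows.

- If a request is never granted, Prover wins if, and only if, every color outside $D$ is absent infinitely often.
- Otherwise, she wins if, and only if, her path is accepting and the recorded word is in $L_r$.

We claim that Prover has a winning strategy exactly if $\gamma>r$.

Let $r<\lambda<\gamma$. Prover follows a path of $G^\circ$ given by Lemma 3. At an idle vertex $(v,D)$, she requests $D$ and circles the corresponding closed walk. If the request is never granted, she wins. Otherwise she returns to $v$ along the walk and continues.

If all requests are granted, the recorded word differs from the label of her original path only by letters inserted next to idle letters. Give these duration zero. They carry all colors of the idle letter and the same long colors. So they preserve the durations of the existing blocks and create only short blocks of duration zero. The word is in $L_r$ by Lemma 4(1), and Prover wins.

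Conversely, suppose Prover has a winning strategy. Let Refuter grant a request $D$ as soon as $(v,D)$ is an idle vertex of $G^\circ$ for the current vertex $v$. Suppose a request is never granted. Some vertex $v$ then recurs, and since Prover wins, every color outside $D$ is absent somewhere between two suitable visits to $v$. Thus $(v,D)$ is an idle vertex, a contradiction.

Hence the play describes an accepting path of $G^\circ$ with label in $L_r$. As $G^\circ$ is finite and $L_r$ is $\omega$-regular, there is an ultimately periodic such path. Lemmas 4(2) and 3 give $\gamma>r$, which proves the claim.

The rules of the game refer only to $\mathcal N$ and to the successors and labels in the computation tree. The winning condition is $\omega$-regular. After a product with a deterministic parity automaton, the game is therefore the acceptance game of an alternating parity tree automaton that does not depend on $\mathcal S$. Translate this automaton into the $\mu$-calculus [18] and negate. ∎

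The existence of a finite-state implementation satisfying a $\mu$-calculus formula is decidable, and one can be constructed, for synchronous architectures without information forks [6]. The same holds for asynchronous architectures with one system process in which every scheduling is possible [16].

**Corollary 1.** *For these two classes of architectures, it is decidable, given $\langle\varphi,\psi\rangle$ and a rational $r\ge0$, whether some finite-state implementation achieves $\mathrm{opt}(k)\le rk+O(1)$. If so, one can be constructed.*

For a given system, we can also decide the opposite comparison. Consider a timed automaton whose guards are conjunctions of constraints $x\le n$ and $x\ge n$. Its *$\delta$-enlargement* relaxes them to $x\le n+\delta$ and $x\ge n-\delta$. Bouyer, Markey, and Sankur [3] proved that it is decidable whether, for some $\delta>0$, all runs of the $\delta$-enlargement satisfy a given $\omega$-regular property.

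**Corollary 2.** *Given a finite system, a specification, and a rational $r$, both $\gamma\le r$ and $\gamma\ge r$ are decidable.*

*Proof.* The first comparison is decided by model checking the formula of Theorem 2.

For the second, let $r=p/q>0$. By (1) and (2), we have $\gamma\ge r$ exactly if, for every $\delta\in(0,1)$, some accepting path has a $(q+\delta,p-\delta)$-timing of mesh at most $\delta$.

Turn $G$ into a timed automaton with one clock per color. Check $x\le q$ throughout short blocks and $x\ge p$ at the end of long blocks. Add a clock $z$ that every transition tests for $z\le0$ and resets. Finally, add a clock $u$ that a transition may test for $u\ge1$ and reset, in which case the transition is called a tick. The accepting runs of the $\delta$-enlargement with infinitely many ticks yield precisely the timings above. So [3] applies. ∎

## 5 Gains of Asynchronous Systems

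We now ask which numbers are gains under bounded fairness. The answer changes between one and two processes.

### 5.1 One Process

Assume that $G$ has at most one short color, as it does for $\mathit{fair}_1$. Then all upper bounds can be absorbed into one sequence of rounds of equal length.

**Rounds.** Take an accepting path of $G^\circ$ with a lazy $(1,\lambda)$-timing. Split every idle position outside short blocks into repeated visits of duration at most $1$. Cut the path after each such position and after each short block that contains an idle position. We call the pieces *rounds*. No short block is cut, and each round has an idle position and duration at most $1$. Prolong every round to duration exactly $1$.

*Point $i$* is the beginning of position $i$, and *boundary $n$* is the point after $n$ rounds. For a path cut into rounds, a *$\lambda$-schedule* is a lazy timing that puts each boundary $n$ at time $n$ and gives long blocks duration at least $\lambda$. Every $\lambda$-schedule is a $(1,\lambda)$-timing.

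A *walk* is a sequence of points with three kinds of steps:

- from $i$ to $i+1$;
- from $i+1$ to $i$, if position $i$ is not idle;
- a *jump* from $i$ to $j$, if $[i,j)$ is a long block.

A *chain* is a walk from a boundary $o$ to a boundary $o+n$ that visits no boundary in between. Its *span* is $n$.

**Lemma 5.** *Let $\lambda>0$. A $\lambda$-schedule exists if, and only if, $m\lambda\le n$ for every chain with $m$ jumps and span $n$. In this case there is an* earliest *one. It assigns to each point the maximum of $o+m\lambda$ over all walks with $m$ jumps that reach the point from a boundary $o$.*

*Proof.* Along a walk, time never decreases, and each jump adds at least $\lambda$. So the condition is necessary.

If it holds, every walk from boundary $o$ to boundary $n$ satisfies $o+m\lambda\le n$, since it splits into chains. From any point one can walk forward to a boundary. Hence the maximum ranges over finitely many values, and it equals $n$ at boundary $n$. The other constraints hold by construction. ∎

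A long color $c$ is *busy* at boundary $n$ if a $c$-block has positions on both sides of the boundary and starts at a time $t>n-\lambda$. Its *remaining time* is then $x_c(n)=t+\lambda-n\in(0,\lambda]$. Otherwise we put $x_c(n)=0$.

**Lemma 6.** *For every irrational $\gamma>0$ there is an $N$ such that the following holds for all irrational $\lambda$ close enough to $\gamma$. In every earliest $\lambda$-schedule, every interval $[n_0,n_0+N]$ with $n_0\ge1$ contains boundaries $a<b$ that lie on the same edge of $G^\circ$ and satisfy $x_c(b)\le x_c(a)$ for all long colors $c$.*

*Proof.* As $\lambda$ is irrational, each time in the schedule has a unique representation $o+m\lambda$ with integers $o,m$. We call $o$ its *origin*. An origin is *alive* at $n$ if it is the origin of the starting time of a block that is busy at $n$. Its *age* at $n$ is $n-o$. For this block, $x_c(n)\equiv o-n\pmod\lambda$. If $d$ is the number of long colors, at most $d$ origins are alive at a boundary.

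An origin $o$ that is alive at $n$ is alive at every $n'$ with $o<n'\le n$. To see this, take a walk from $o$ that attains the starting time of the busy block. All its points have times in $o+\lambda\mathbb N$, and none of these equals $n'$. So one of its jumps, or the busy block itself, starts in $(n'-\lambda,n')$ and is busy at $n'$.

Call an interval of boundaries *$A$-clean* if every origin that is alive at one of its boundaries has age at most $A$ there or is alive at the first boundary of the interval. Classify the boundaries $n$ of such an interval by their edge and by the following data for each long color $c$:

- whether $c$ is busy;
- the age of its origin, if that is at most $A$;
- otherwise, the origin itself and whether $x_c(n)\le\lambda/2$.

There are at most $K=|E|(A+2+2d)^d$ classes, where $E$ is the edge set of $G^\circ$. Choose positive integers $\Delta,m$ with $0<\Delta-m\gamma<\gamma/(2K)$. The same inequalities hold for $\lambda$ close to $\gamma$. Put $W(A)=K\Delta$.

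If $[n_0,n_0+W(A)]$ is $A$-clean, two boundaries $a<b$ of the form $n_0+i\Delta$ are in the same class. A color whose origins have the same age at both has the same remaining time at both. A color with the same older origin satisfies $x_c(b)\equiv x_c(a)-e\pmod\lambda$ for some $e\in(0,\lambda/2)$. Both remaining times lie in the same half of $(0,\lambda]$, so $x_c(b)=x_c(a)-e$. Thus $a$ and $b$ are as required.

It remains to find a clean interval. Let $A_0=0$, $A_{h+1}=W(A_h)$, and $N=A_{d+1}$. Suppose an interval of length $A_{h+1}$ is not $A_h$-clean. Then some origin $o$ is alive at a boundary $n>o+A_h$ of the interval, but not at its first boundary. Hence $o$ lies in the interval and is alive throughout the subinterval $[n-A_h,n]$. Continue with this subinterval.

Each step adds a new origin that is alive throughout the current interval. Starting from length $N$, failure to find a clean interval would produce $d+1$ origins alive at one boundary, which is impossible. ∎

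**Theorem 3.** *Let $\varphi$ contain at most one occurrence of $\mathbf F_{\mathbf P}$. If a finite system satisfies $\langle\varphi,\psi\rangle$, then its gain is rational and can be computed. For $\varphi=\mathit{fair}_1$, every nonnegative rational occurs.*

*Proof.* Suppose $\gamma$ is irrational. Take $N$ from Lemma 6 and an integer $R\ge\max(d+2,\gamma+1)$, where $d$ is the number of long colors. Let $\eta\in(0,1]$ be the least positive value of $n-m\gamma$ over the integers $1\le n\le NR$ and $m\ge0$. Choose an irrational $\lambda<\gamma$ such that

- Lemma 6 applies,
- $\lambda>\gamma\,(1-\eta/(2NR))$, and
- no fraction $n/m$ with $1\le n\le4NR$ lies in $[\lambda,\gamma]$.

By Lemmas 3 and 5, some accepting path has an earliest $\lambda$-schedule. Group the rounds after the first into windows of $N$ rounds. In each window, take $a<b$ from Lemma 6 and replace the part between them by $R$ copies of it, with the same durations. We call these $R$ copies a *zone*.

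The new path is accepting, and the new timing is a $\lambda$-schedule. Indeed, a long block that contains the copied part only becomes longer. Any other long block across a junction of two copies needs time $x_c(b)$ after the junction, and it receives at least $x_c(a)$.

Consider a chain of the new path with $m\ge1$ jumps and span $n$. If $n<4NR$, then $n/m\ge\lambda$ implies $n/m>\gamma$, and there are only finitely many such fractions.

Let $n\ge4NR$. The *slack* of a step is the time it gains, minus $\lambda$ if it is a jump. Slacks are nonnegative and sum to $n-m\lambda$. The span contains at least $n/(NR)-2\ge n/(2NR)$ whole zones. In each of them, the chain jumps across $R-1>d$ junctions. So it crosses two junctions with the same color $c$. There are two cases.

- If the copied part carries $c$ throughout, one jump covers the whole zone. A jump that covers $z\ge1$ zones has slack at least $zR-\lambda\ge z$.
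- Otherwise, the two blocks start at corresponding points of different copies. Between these points the chain stays in the zone and has slack $n'-m'\lambda\ge0$, for integers $1\le n'\le NR$ and $m'\ge0$. By the choice of $\lambda$ we have $n'-m'\gamma>0$, so this slack is at least $\eta$.

Thus $n-m\lambda\ge\eta n/(2NR)$, that is,
$$\frac nm\ \ge\ \frac{\lambda}{1-\eta/(2NR)}\ >\ \gamma .$$
Hence there is one $\lambda'>\gamma$ with $m\lambda'\le n$ for all chains. Lemmas 5 and 3 give $\lambda'\le\gamma$, a contradiction.

So $\gamma$ is rational, and it is found by enumerating the rationals and applying Corollary 2.

Finally, the guarantee $\mathbf{tt}$ has gain $0$. For $p,q\ge1$, take an environment output $c$ and put
$$\mathit{brief}(c)=\mathbf F\bigl(\neg c\wedge\mathbf X(c\wedge\mathbf F_{\mathbf P}\neg c)\bigr).$$
Let the LTL formula $\chi$ say that $c$ fails initially and that $q$ whole $c$-blocks precede the $p$-th scheduling of the process. The guarantee $\neg\chi\vee\mathit{brief}(c)$ fails with bound $l$ exactly if $\chi$ holds and all $c$-blocks are longer than $l$. Under $\mathit{fair}_1$, it therefore has $\mathrm{opt}(k)=pk/q+O(1)$. ∎

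### 5.2 Two Processes

A second short color lets chains move backwards in time by controlled amounts. Several chains can then drift against each other, as captured by the following model.

**Meter Automata.** A *meter automaton* is a finite directed multigraph with an initial vertex and $J\ge1$ real variables, the *meters*, which are initially zero. It is executed with a parameter $\lambda>0$. An edge first resets some meters. It then adds an *increment* $b-a\lambda$ to each meter. Finally it performs finitely many *tests* of the form $m+b'-a'\lambda\ge0$, where $m$ is a meter. All coefficients are nonnegative rationals, chosen separately for each increment and test.

A path from the initial vertex is *$\lambda$-valid* if all its tests succeed. Validity is preserved when $\lambda$ decreases.

**Example 2.** Take two meters and two loops, with increments $(1,-\lambda)$ and $(-\lambda,2)$. After $n$ uses of the first loop and $m$ of the second, the meters hold $n-m\lambda$ and $2m-n\lambda$. Both can be kept bounded from below forever exactly if $\lambda\le\sqrt2$.

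To let all meters share the second process, we need increments of similar size. The automaton has *width* $\sigma$, a positive rational, if all increments satisfy $a>0$ and $5J\sigma\le b\le(5J+1)\sigma$. A path is *small* at $\lambda$ if all meters stay in $[-\sigma,\sigma]$.

**Lemma 7.** *From a meter automaton of width $\sigma$ one can construct a guarantee $\psi$ over environment outputs such that all implementations have the same gain $\gamma$ for $\langle\mathit{fair}_2,\psi\rangle$, and for all $\lambda>0$:*

1. *if some infinite path is $\lambda$-valid and small at $\lambda$, then $\gamma\ge\lambda$;*
2. *if $\gamma\ge\lambda$, then some infinite path is $\lambda$-valid.*

*Proof.* A small infinite path requires $\lambda\le(b+\sigma)/a$ on its first edge. Multiplying $\sigma$ and all coefficients by a suitable large integer, we may thus assume that they are integers and that $\lambda\le\sigma$ whenever such a path exists. Put $T=5J\sigma$.

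*The encoding.* In a word, let $\tau_0<\tau_1<\cdots$ be the positions at which the first process is scheduled. A *jump* leads from a position $z$ to $z'>z$, where $[z,z')$ is a block of a color reserved for this jump. A *retreat of size $\beta$* leads from a position at which the second process is scheduled to the $\beta$-th previous such position.

A word *encodes* an infinite path $e_1e_2\cdots$ if it marks a route for every $i\ge1$ and every meter as follows, where $b-a\lambda$ is the increment of the meter on $e_i$.

- The route consists of $a$ jumps and, at some point, one retreat of size $b-T$.
- It starts at $\tau_{iT}$ if $i=1$ or $e_i$ resets the meter. Otherwise it starts where the previous route of this meter ended.
- For every test of this meter on $e_i$, a separate sequence of $a'$ jumps leads from the end of the route to a position no later than $\tau_{(i+1)T+b'}$.

Fix an integer $D\ge2$ with $D\ge2+b'/T$ for all tests. All marks of step $i$, including the name of $e_i$, must lie between $\tau_{(i-1)T}$ and $\tau_{(i+D)T}$. Steps share propositions and colors exactly if they are congruent modulo $D+2$. Position $0$ carries no color.

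Only boundedly many steps are in progress at any position. The conditions compare the order of their marks and count schedulings up to a fixed number. So the encodings form an $\omega$-regular language. With auxiliary propositions for the run of a Büchi automaton, this language is described by an LTL formula $\chi$. Let
$$\psi=\neg\chi\vee\bigvee_c\mathit{brief}(c),$$
where $c$ ranges over the colors. This formula fails with bound $l$ exactly if $\chi$ holds and all jumps are longer than $l$. All propositions belong to the environment, so the implementation is irrelevant. Write $K=k+1$.

*Proof of (1).* We first place the marks in real time. Put $\tau_n=n$, give every jump length $\lambda$, and give a retreat of size $\beta$ length $\beta$. By induction, the route of step $i$ ends at $(i+1)T-m$, where $m$ is the value of its meter after $e_i$. Hence the conditions for the tests hold.

The route of the $j$-th meter starts no later than $iT+\sigma$, and its jumps alone would reach at least $(i+1)T-\sigma\ge iT+4J\sigma$. Let it retreat at its first point that is at least $iT+4j\sigma$. As $\lambda\le\sigma$ and $b-T\le\sigma$, the retreat lies within
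$$[\,iT+(4j-1)\sigma,\ iT+(4j+1)\sigma\,].$$
These intervals are pairwise disjoint, and all marks lie in the prescribed ranges.

For large $K$, map time $t$ to position $\lfloor Kt\rfloor$. Schedule the first process at the multiples of $K$. Schedule the second one everywhere outside the retreats, and at every $K$-th position of each retreat, including both ends. The resulting encoding satisfies $\mathit{fair}_2$ with bound $k$, and its jumps have length at least $\lfloor K\lambda\rfloor$. So $\mathrm{opt}(k)\ge\lfloor K\lambda\rfloor$.

*Proof of (2).* First let $\lambda<\gamma$. For some $k$, there is an encoding that satisfies $\mathit{fair}_2$ with bound $k$ and whose jumps have length at least $K\lambda$. Consecutive schedulings of a process are at most $K$ apart.

A route therefore advances by at least $aK\lambda-(b-T)K$, while $\tau_{(i+1)T}-\tau_{iT}\le TK$. By induction, the end $z$ of the route of step $i$ satisfies $\tau_{(i+1)T}-z\le Km$. For a test we have $z+a'K\lambda\le\tau_{(i+1)T}+b'K$, and hence $m+b'-a'\lambda\ge0$. So the encoded path is $\lambda$-valid.

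For $\lambda=\gamma$, note that there are finitely many paths of each length, and that validity of a finite path is a closed condition on $\lambda$. So there are $\gamma$-valid paths of every length, and König's lemma applies. ∎

The next lemma generalizes Example 2 to all algebraic numbers.

**Lemma 8.** *Let $\alpha>0$ be algebraic of degree $d$, and let $\varepsilon>0$. There are rational $d\times d$ matrices $A$ and $B$, with entries within $\varepsilon$ of $1$ and of $\alpha$ respectively, and positive vectors $x,y$, each with sum $1$, such that $M=B-\alpha A$ has kernel $\mathbb Rx$ and satisfies $y^{\mathsf T}M=0$.*

*Proof.* The companion matrix $C$ of the minimal polynomial has $\alpha$ as a simple eigenvalue. So it has right and left eigenvectors $x_0,y_0$ for $\alpha$ with $y_0^{\mathsf T}x_0=1$.

Take a small simplex around $x_0$ in the hyperplane $y_0^{\mathsf T}v=1$, and perturb its vertices to rational vectors. These are the columns of an invertible matrix $X$ with $X^{-1}x_0>0$. Likewise, choose an invertible rational matrix $Y$ with rows close to $y_0^{\mathsf T}$ and with $y_0^{\mathsf T}Y^{-1}>0$.

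Put $A=YX$ and $B=YCX$. Their entries are close to $y_0^{\mathsf T}x_0=1$ and to $y_0^{\mathsf T}Cx_0=\alpha$. Since $M=Y(C-\alpha I)X$, normalizing $X^{-1}x_0$ and $y_0^{\mathsf T}Y^{-1}$ gives $x$ and $y^{\mathsf T}$. ∎

**Sign Machines.** Fix an irrational $\alpha>0$. A *sign machine* is a deterministic finite program with real registers, initially zero. It can reset a register, add $1$ to it, subtract $\alpha$ from it, branch on its sign, accept, or reject.

**Lemma 9.** *Every deterministic two-counter machine can be effectively simulated by a sign machine with eight registers that never branches on zero and keeps all absolute values at most $2+\alpha$.*

*Proof.* Let $z_1=1$. Let $z_{t+1}=z_t-\alpha$ if $z_t>0$, and $z_{t+1}=z_t+1$ otherwise. As $z_t\equiv t\pmod{1+\alpha}$, this sequence is dense in $(-\alpha,1]$ and avoids zero.

Put $v_0=1$. Let $t_i$ be the least $t$ such that $z_t$ lies strictly between $0$ and $-v_i$, and put $v_{i+1}=z_{t_i}$. The numbers $|v_i|$ decrease strictly, so the $t_i$ are pairwise distinct.

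A *cell with index $i$* is a pair of registers, one of which holds $v_i$. To *advance* the cell, reset the other register and generate $z_1,z_2,\dots$ in it. Apply each addition and subtraction to the first register as well. The two signs first differ after $t_i$ steps. The second register then holds $v_{i+1}$, and the registers swap roles. Every tested value is $n-m\alpha$ for integers $(n,m)\ne(0,0)$, and so is nonzero.

Represent a counter by the difference of the indices of two cells. An increment advances the first cell, and a decrement advances the second. A zero test advances both in lockstep and checks whether they need the same number of steps. ∎

Meter tests are monotone in $\lambda$, so they cannot directly confirm that $n-m\lambda$ is negative. We hide each register in $d$ quantities whose weighted average vanishes exactly at $\lambda=\alpha$.

**Theorem 4.** *Let $\alpha>0$ be irrational and algebraic. From a deterministic two-counter machine one can compute a guarantee $\psi$ over environment outputs such that all implementations have the same finite gain $\gamma$ for $\langle\mathit{fair}_2,\psi\rangle$. Moreover, $\gamma>\alpha$ if the machine accepts, $\gamma<\alpha$ if it rejects, and $\gamma=\alpha$ if it runs forever.*

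*Proof.* Let $d$ be the degree of $\alpha$ and $J=45d$. Choose a rational $\sigma$ with $5J\sigma<\alpha<(5J+1)\sigma$. Choose a rational $\varepsilon\in(0,1/2)$ so small that
$$[\alpha-2\varepsilon,\alpha+2\varepsilon]\subseteq[5J\sigma,(5J+1)\sigma]\quad\text{and}\quad\bigl(2d^2(1+\alpha)+2+\alpha\bigr)\varepsilon<\sigma.\tag{3}$$
Take $A,B,M,x,y$ from Lemma 8, and a rational $\eta$ with $0<\eta\le\min_jy_j$. We write $\|\cdot\|$ for the maximum norm and $|u|$ for the sum of the entries of $u$.

*The meters.* Take the sign machine of Lemma 9 and add a ninth register, which it never uses. The meter automaton follows the control graph of this machine. Its first edge resets all registers. Acceptance leads back to the initial vertex, and rejection is a dead end. Every edge exists in $d$ versions, one for each *letter* $h\in\{1,\dots,d\}$.

Consider a register with value $s=n-m\alpha$, where $n$ and $m$ count the additions and subtractions since its last reset. Let $u\in\mathbb N^d$ count the letters since that reset, including the letter of the resetting edge. For $j\le d$ and $c\in\{0,\pm\varepsilon,\pm\varepsilon\eta\}$, we maintain a meter with value
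$$((B-\lambda A)u)_j+c\,(n-m\lambda).$$
At $\lambda=\alpha$ this value is $(Mu)_j+cs$. There are $J$ meters, and the automaton has width $\sigma$ by (3). We describe the tests by their meaning at $\lambda=\alpha$.

Every edge performs the *floor tests* $(Mu)_j+\sigma\ge0$, for all $j$ and all registers. Together with $y^{\mathsf T}Mu=0$, they bound $\|Mu\|$. Since $M$ is injective on vectors with sum zero, there is a constant $H$ such that
$$\|u-|u|x\|\le H\quad\text{on all }\alpha\text{-valid paths.}\tag{4}$$
Choose an integer $N$ with $Nx_j\ge H+1$ for all $j$, and let $W=\{w\in\mathbb N^d:|w|=N\}$. For $w\in W$, a test may use the offset $((B-\lambda A)w)_j$, whose coefficients are nonnegative. All these constants depend only on $\alpha$.

*Branching on a sign.* A branch on $s$ has the following outgoing edges.

- For each $w\in W$, a *positive exit* tests $(M(u+w))_j+\varepsilon s\ge0$ for all $j$.
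- For each $w\in W$, a *negative exit* tests $(M(u+w))_j-\varepsilon s\ge0$ for all $j$.
- For each function $f\colon W\to\{1,\dots,d\}$, a *waiting loop* tests $(M(u+w))_{f(w)}\pm\varepsilon\eta s\ge0$ for all $w\in W$ and both signs.

On $\alpha$-valid paths, this gadget has three properties.

First, exits are correct. Averaging their tests with the weights $y$ gives $s\ge0$ or $s\le0$ respectively, and $s\neq0$ by Lemma 9.

Second, for every next letter, the tests listed above succeed on some edge. If no exit is available, then for each $w$ the vector $v=M(u+w)$ has an entry $v_j<-\varepsilon|s|$. As $y^{\mathsf T}v=0$, another entry exceeds $y_j\varepsilon|s|\ge\varepsilon\eta|s|$. So some waiting loop is available.

Third, no path waits forever. Suppose one does. Then $s\neq0$ stays constant and $|u|$ takes all large values. Let $0<\delta<1/d$. By Dirichlet's approximation theorem, there are arbitrarily large integers $t$ and integer vectors $z$ with $\|z-tx\|\le\delta$, and then $|z|=t$. At the moment when $|u|=t-N$, the vector $w=z-u$ has sum $N$. By (4), $w_j\ge Nx_j-H-\delta\ge0$, so $w\in W$. But $M(u+w)=M(z-tx)$ has norm less than $\varepsilon\eta|s|$ if $\delta$ is small enough. Every waiting loop then fails, a contradiction.

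So all $\alpha$-valid paths simulate the machine faithfully and spend finitely many edges on each instruction.

*A small path.* Choose letters greedily: as the $t$-th letter, take some $h$ that has so far been used fewer than $tx_h$ times. After $t$ letters, each $h$ has been used fewer than $tx_h+1$ times, and hence more than $tx_h-d$ times. So every factor has letter counts $u$ with $\|u-|u|x\|\le2d$, which gives $\|Mu\|\le2d^2(1+\alpha)\varepsilon$.

By (3), the floor tests succeed and all meters stay strictly between $-\sigma$ and $\sigma$. By the second property, these letters yield a small $\alpha$-valid path that follows the entire computation.

*The gain.* Let $\psi$ be given by Lemma 7. The gain is finite, because the first floor tests fail for large $\lambda$.

If the machine rejects, no infinite path is $\alpha$-valid. So $\gamma<\alpha$.

If it runs forever, the small path gives $\gamma\ge\alpha$. An infinite $\lambda$-valid path with $\lambda>\alpha$ would also be $\alpha$-valid, so it would reset the ninth register only once. Averaging the floor tests of this register gives $\sigma-(\lambda-\alpha)\,y^{\mathsf T}Au\ge0$, which fails for large $|u|$. So $\gamma=\alpha$.

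If it accepts, the small path returns to the initial vertex. Every quantity tested up to then has the form $b-a\alpha$ with rationals $b$ and $a>0$, and so is nonzero. This finite path therefore remains valid and small for some $\lambda>\alpha$. Repeating it forever gives $\gamma>\alpha$. ∎

The rational examples of Theorem 3 also work with two processes.

**Corollary 3.** *Under the assumption $\mathit{fair}_2$, every nonnegative real algebraic number is a gain. For every fixed irrational algebraic $\alpha>0$, each of $\gamma\le\alpha$, $\gamma=\alpha$, and $\gamma\ge\alpha$ is undecidable.*

The formulas of Theorem 4 mention only environment outputs. We may thus read $\mathit{sched}_1$ and $\mathit{sched}_2$ as ordinary signals in a synchronous architecture with one process. Together with Corollary 1, this gives a dichotomy for synthesis.

**Corollary 4.** *Fix a real algebraic $\alpha\ge0$. Consider the problem whether a given specification has a finite-state implementation with gain at most $\alpha$ in a given synchronous architecture without information forks. It is decidable if, and only if, $\alpha$ is rational.*

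## 6 Conclusion

We have shown that the optimal guarantee bound of a correct finite-state system is linear in the assumption bound, up to an additive constant. A rational upper bound on the slope can be prescribed in synthesis, for synchronous architectures without information forks and for one asynchronous process. Under bounded fairness, the slope is rational and computable for one process. For two processes it can be any nonnegative algebraic number, and comparison with a positive irrational algebraic number is undecidable.

We have not characterized the full set of gains for two processes, nor determined the complexity of our procedures. It also remains to decide whether the infimum of the gains over all finite-state implementations of a specification is attained.

## References

1. R. Alur, D. L. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
2. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
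3. P. Bouyer, N. Markey, O. Sankur. Robust model-checking of timed automata via pumping in channel machines. *FORMATS 2011*.
4. L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. *Formal Methods Syst. Des.* 35(2), 2009.
5. N. Fijalkow, B. Maubert, A. Murano, M. Y. Vardi. Assume-guarantee synthesis for prompt linear temporal logic. *IJCAI 2020*.
6. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS 2005*.
7. M. Fränzle, K. Quaas, M. Shirmohammadi, J. Worrell. Effective definability of the reachability relation in timed automata. *Inf. Process. Lett.* 153, 2020.
8. S. Jacobs, M. Sakr, M. Zimmermann. Promptness and bounded fairness in concurrent and parameterized systems. *VMCAI 2020*.
9. S. Jacobs, L. Tentrup, M. Zimmermann. Distributed PROMPT-LTL synthesis. *GandALF 2016*, arXiv:1509.05144. Extended version: Distributed synthesis for parameterized temporal logics, *Inf. Comput.* 262, 2018.
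10. P. Krčál, R. Pelánek. On sampled semantics of timed systems. *FSTTCS 2005*.
11. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
12. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC 2000*.
13. J. von Neumann. A model of general economic equilibrium. *Rev. Econ. Stud.* 13(1), 1945.
14. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS 1990*.
15. A. Puri. Dynamical properties of timed automata. *Discrete Event Dyn. Syst.* 10, 2000.
16. S. Schewe, B. Finkbeiner. Synthesis of asynchronous systems. *LOPSTR 2006*.
17. L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. *GandALF 2016*.
18. T. Wilke. Alternating tree automata, parity games, and modal $\mu$-calculus. *Bull. Belg. Math. Soc.* 8(2), 2001.
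19. M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.
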